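# How fast elitist search along random directions can minimize positive definite quadratic forms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jägersküpper considered the quadratic form in $\mathbb R^n$ with $n/2$ eigenvalues equal to $1$ and $n/2$ equal to $\xi$. For polynomially bounded $b$ and $\xi\to\infty$, he proved that the suitably initialized (1+1) evolution strategy (ES) with the $\frac15$-rule takes $\Theta(b\xi n)$ steps to halve the error $b$ times. We ask what the best conceivable choice of step lengths achieves. Directions remain uniformly random and selection remains elitist, but the length may depend on the direction drawn and on full knowledge of the function. From a start near the gentlest descent, the answer for this function is $\Theta((\sqrt\xi+b)\,n)$.

More generally, let $Q$ have smallest eigenvalue $1$ and largest eigenvalue $\xi_1\le\frac15\operatorname{Tr}Q$. From a start near the gentlest descent of $x^\top Qx$, every elitist search along random lines needs

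$$\Omega\big(\operatorname{Tr}Q^{1/2}+bn\big)$$

steps in expectation. We construct a strategy that knows the function and attains this bound up to a factor $O(\sqrt{\xi_1}\operatorname{Tr}Q^{1/2}/\operatorname{Tr}Q)$. With random planes in place of lines, the same lower bound holds and is attained up to an absolute constant.

*Keywords:* Evolution strategies; Hit-and-run search; Condition number; Lower bounds

## 1. Introduction

A direct search method that draws its directions uniformly at random has one thing left to decide, namely how far to go. Much of the theory of evolution strategies concerns rules for this decision. On well-conditioned quadratic functions the matter is settled up to constants. Jägersküpper [6] showed that the $\frac15$-rule halves the error in $O(n)$ steps there, and that no adaptation of isotropic mutations does better.

For an ill-conditioned example with condition number $\xi$, the same paper shows that the $\frac15$-rule needs $\Theta(\xi n)$ steps per halving. That is a statement about one rule. It does not say how much of the slowdown is forced by moving along random directions without ever going uphill.

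The later lower bounds known to us do not answer this question. Jägersküpper's bounds for hit-and-run search [7] and for isotropic sampling [8] cover arbitrary step-length rules, but they are linear in $n$ and do not grow with the condition number. Morinaga et al. [10,11] analyze success-based adaptation on general quadratic forms. Under conditions on the spectrum and the parameters, their convergence rates correspond to $O(\operatorname{Tr}Q)$ steps per halving when the smallest eigenvalue is $1$. Their lower bound again corresponds to order $n$.

Dorn et al. [4] prove that any zeroth-order method needs $\Omega(n\min\{n,\sqrt\xi\})$ evaluations to reach a sufficiently small error on some strongly convex function of condition number $\xi$. Such bounds measure the cost of learning the function, so for quadratic functions they cannot exceed order $n^2$. We bound the cost of moving. Our bound holds for each individual matrix, even when the algorithm knows it, and it does not saturate at $n^2$.

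The quantity that emerges is $\operatorname{Tr}Q^{1/2}$. Up to logarithms, it appears as an upper bound per halving in the work of Yue et al. [16], which refines that of Nesterov and Spokoiny [13]. Their accelerated methods add a momentum vector to the search point and are not monotone. Our construction shows that a square-root speed-up is possible when every move follows a fresh random direction and the function value never rises. Moreover, it pays the term $\operatorname{Tr}Q^{1/2}$ only once, however many halvings are required.

### 1.1. The algorithms

**Definition 1.** A *$k$-direction search* starts at a point $c_0\in\mathbb R^n$. In step $t=0,1,\dots$ it receives an $n\times k$ matrix $U_t$ of independent standard normal entries, independent of the past. It then chooses

$$c_{t+1}\in c_t+\operatorname{range}U_t$$

by any measurable, possibly randomized, rule. The rule may depend on $U_t$, on the past, and on the objective function $f$. The search is *elitist* if $f(c_{t+1})\le f(c_t)$ for all $t$.

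For $k=1$ this includes the (1+1) ES with any adaptation of isotropic mutations, as well as line searches along uniformly random directions [7,15]. For larger $k$ it includes strategies that sample $k$ isotropic mutations of one point and move by a linear combination of them.

An isotropic mutation has a uniform direction and a length that is independent of this direction. Our strategy for $k=1$ gives up the independence. In all other respects it is a (1+1) ES.

### 1.2. The function scenario

Let $f(x)=x^\top Qx$ be a positive definite quadratic form (PDQF). Multiplying $f$ by a constant changes nothing, so we assume throughout that the eigenvalues are $\xi_1\ge\dots\ge\xi_n=1$. Put $a_i:=\sqrt{\xi_i}$ and

$$S:=\sum_i a_i,\qquad T:=\sum_i\xi_i,\qquad \gamma:=\frac{a_1S}{T}.$$

The number $a_1$ is called the *bandwidth* in [6]. We have

$$n\le S,\qquad T\le S^2\le nT,\qquad \gamma\ge1,\qquad \gamma S\le na_1 .$$

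We say that $c\neq0$ lies *near the gentlest descent* if $f(c)\le\frac32|c|^2$.

The ill-conditioned example of [6] is

$$f_n(x)=\xi\,(x_1^2+\dots+x_{n/2}^2)+x_{n/2+1}^2+\dots+x_n^2 .$$

It has $S=\frac n2(1+\sqrt\xi)$, $\gamma\le2$ and $S^2/T\ge n/2$. The starting points in [6, Theorem 9] satisfy $f_n(c)=(1+O(1/\xi))|c|^2$, so they lie near the gentlest descent once $\xi$ is large.

Section 2 collects some tools. Section 3 proves the lower bound, and Section 4 constructs the strategy and compares the two bounds. Section 5 concludes.

## 2. Preliminaries

Constants hidden in $O$, $\Omega$ and $\Theta$ are absolute. As in [6], *with overwhelming probability* (w.o.p.) means with failure probability $\exp(-\Omega(n^\varepsilon))$ for some constant $\varepsilon>0$. We write $x_+:=\max\{x,0\}$.

Let $Z=\sum_i w_iz_i^2$, where the $z_i$ are independent standard normal variables and the weights $w_i\ge0$ are not all zero. The inequalities of Laurent and Massart [9, Lemma 1] give

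$$\mathsf P\{Z\le \tfrac12\mathsf EZ\}\le\exp\Big(-\frac{(\sum w_i)^2}{16\sum w_i^2}\Big),\qquad \mathsf P\{\chi^2_t\ge5t\}\le e^{-t}. \tag{1}$$

Furthermore, $\mathsf Ee^{-sZ}=\prod_i(1+2sw_i)^{-1/2}\le(1+2s\,\mathsf EZ)^{-1/2}$ for $s>0$. Markov's inequality with $s=1/(2\varepsilon\,\mathsf EZ)$ yields

$$\mathsf P\{Z\le\varepsilon\,\mathsf EZ\}\le\sqrt{e\varepsilon}. \tag{2}$$

If $W_j$ is the sum of $zz^\top$ over $j\ge k+2$ independent standard normal vectors $z\in\mathbb R^k$, then [12, Chapter 3]

$$\mathsf E\,W_j^{-1}=\frac{I}{j-k-1}. \tag{3}$$

Finally, positive semidefinite matrices $X_i$ satisfy

$$\operatorname{Tr}\Big(\sum_iX_i\Big)^{1/2}\le\sum_i\operatorname{Tr}X_i^{1/2}. \tag{4}$$

Indeed, the left side is the trace norm of the matrix obtained by stacking the $X_i^{1/2}$, so (4) is a triangle inequality.

## 3. What no choice of step lengths can achieve (lower bound)

To get far along the long axis of a level set, a search has to take long steps. A long step in a random direction also disturbs all other coordinates, and the search has limited means of undoing this. To measure both effects we use the quadratic form of the square root of $Q$:

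$$A:=Q^{1/2},\qquad \Phi(x):=x^\top Ax .$$

It satisfies $|x|^2\le\Phi(x)\le f(x)$. Since $|Ax|^2=f(x)$, its gradient has the same length at all points of a level set of $f$.

For an $n\times k$ matrix $U$ of rank $k$, let $P:=U(U^\top AU)^{-1}U^\top$. Then $PAP=P$, and $m=PAm$ for $m\in\operatorname{range}U$. The Cauchy–Schwarz inequality for the inner product given by $A$ shows that

$$(y\cdot m)^2\le (y^\top Py)\,\Phi(m)\qquad\text{for all }y\in\mathbb R^n,\ m\in\operatorname{range}U. \tag{5}$$

Expectations of such matrices $P$ are central to the analysis of sketch-and-project methods [3,5]. We include a short proof of the estimate we need.

**Lemma 2.** *Let $n\ge k+3$ and $S_k:=\sum_{i\ge k+3}a_i$. If $U$ has independent standard normal entries, then $\mathsf E[y^\top Py]\le k|y|^2/S_k$ for every $y$.*

**Proof.** We may take $A$ to be diagonal. The matrix $P$ is bounded, since $A^{1/2}PA^{1/2}$ is an orthogonal projection. Let $z_1,\dots,z_n\in\mathbb R^k$ be the rows of $U$. Replacing $z_i$ by $-z_i$ leaves $U^\top AU$ unchanged and reverses the sign of $P_{ij}$ for $j\ne i$. Hence $\mathsf EP$ is diagonal.

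Fix $i$ and put $G:=\sum_{l\ne i}a_lz_lz_l^\top$. Then $P_{ii}\le z_i^\top G^{-1}z_i$, and so $\mathsf EP_{ii}\le\mathsf E\operatorname{Tr}G^{-1}$.

List the weights occurring in $G$ as $a'_1\ge\dots\ge a'_{n-1}$, and put $a'_n:=0$. Let $W_j$ be the sum of $z_lz_l^\top$ over the first $j$ rows in this list. Summation by parts gives

$$G=\sum_{j=1}^{n-1}(a'_j-a'_{j+1})W_j\succeq\sum_{j=k+2}^{n-1}w_j\frac{W_j}{j-k-1},\qquad w_j:=(a'_j-a'_{j+1})(j-k-1).$$

The total weight is $w:=\sum_{j\ge k+2} w_j=\sum_{j\ge k+2}a'_j\ge S_k$, because $a'_j\ge a_{j+1}$. The function $X\mapsto\operatorname{Tr}X^{-1}$ is decreasing and convex on positive definite matrices. Thus, by (3),

$$\mathsf E\operatorname{Tr}G^{-1}\le\frac1w\sum_{j\ge k+2}\frac{w_j}{w}(j-k-1)\,\mathsf E\operatorname{Tr}W_j^{-1}=\frac kw\le\frac k{S_k}.\qquad\square$$

The next theorem needs only a ceiling on the function values, so it also applies to searches that are not elitist.

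**Theorem 3.** *Consider a $k$-direction search on a PDQF, where $n\ge k+3$ and $c_0\ne0$. Suppose that always $f(c_t)\le M|c_0|^2$. Let $\tau$ be the first time at which $f(c_t)\le\frac34|c_0|^2$. Then, for every integer $t\ge1$,*

$$\mathsf P\{\tau\le t\}\le\frac{16\sqrt M\,kt}{S_k}.$$

*If $k=1$ and $t<S/(160\sqrt M)$, then also $\mathsf P\{\tau\le t\}\le t\,e^{-S^2/(16T)}+2e^{-t}$.*

**Proof.** By scaling, assume $|c_0|=1$. Let $m_i:=c_{i+1}-c_i$, let $P_i$ be the matrix $P$ formed from $U_i$, and put

$$X:=\sum_{i<t}(Ac_i)^\top P_i(Ac_i),\qquad Y:=\sum_{i<t}c_0^\top P_ic_0 .$$

Suppose that $\tau\le t$, and let $D:=\sum_{i<\tau}\Phi(m_i)$. We have $\Phi(c_\tau)\le f(c_\tau)<1\le\Phi(c_0)$. By (5) and Cauchy–Schwarz,

$$0>\Phi(c_\tau)-\Phi(c_0)=D+2\sum_{i<\tau}(Ac_i)\cdot m_i\ge D-2\sqrt{XD}.$$

Hence $D\le4X$. On the other hand $|c_\tau|\le\sqrt{3/4}$, so (5) also gives

$$\tfrac18<c_0\cdot(c_0-c_\tau)\le\sqrt{YD}\le2\sqrt{XY}.$$

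Thus $\tau\le t$ implies $\sqrt{XY}>\frac1{16}$.

The matrix $U_i$ is independent of $c_i$, and $|Ac_i|^2=f(c_i)\le M$. Lemma 2 therefore gives $\mathsf EX\le Mkt/S_k$ and $\mathsf EY\le kt/S_k$. The first claim follows from $\mathsf E\sqrt{XY}\le\sqrt{\mathsf EX\,\mathsf EY}$ and Markov's inequality.

Now let $k=1$. Then $U_i$ is a vector $u_i$, and $y^\top P_iy=(y\cdot u_i)^2/\Phi(u_i)$. By (1), all $t$ denominators exceed $S/2$, except with probability at most $te^{-S^2/(16T)}$.

Almost surely $c_i\ne0$ for all $i$. The variables $u_i\cdot Ac_i/|Ac_i|$ are independent and standard normal, since each is standard normal given the past. The same is true of the variables $u_i\cdot c_0$. By (1), both sums of squares are at most $5t$, except with probability at most $2e^{-t}$. Outside these exceptional events, $\sqrt{XY}\le10\sqrt M\,t/S<\frac1{16}$. $\square$

So a search that reaches the target within $t$ steps with probability $\frac12$ must be allowed to climb to at least $(S_k/(32kt))^2\,|c_0|^2$.

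The first bound also covers covariance adaptation with a bounded condition number, as considered in [1]. Suppose that the columns of $U_t$ are independent centered normal vectors with a covariance $C_t$ determined by the past, where $I\preceq C_t\preceq\Lambda I$. The proof of Lemma 2 works for any positive definite matrix in place of $A$. Apply it to $C_t^{1/2}AC_t^{1/2}$, whose ordered eigenvalues are at least those of $A$. This gives $\mathsf E[y^\top Py]\le\Lambda k|y|^2/S_k$, so the probability bound grows by at most the factor $\Lambda$.

We now add the cost of further halvings. This second ingredient is the angle argument behind the linear bounds in [7,8].

**Theorem 4.** *Let an elitist $k$-direction search minimize a PDQF from a start near the gentlest descent, where $n\ge k+3$. Let $b\ge1$. With probability at least $\frac12$, the number of steps until $f(c_t)\le2^{-b}f(c_0)$ exceeds*

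$$\max\Big\{\frac{S_k}{40k},\ \frac{b(n-k-2)}{8k}\Big\}.$$

*If $k=1$, if $S$ and $b$ are polynomially bounded in $n$, and if $S^2/T\ge n^\varepsilon$ for a constant $\varepsilon>0$, then this number of steps is $\Omega(S+bn)$ w.o.p.*

**Proof.** Call the number of steps $\tau_b$. Theorem 3 applies with $M=\frac32$, and $\tau_b\ge\tau$. Hence $\mathsf P\{\tau_b\le t\}\le20kt/S_k$.

Let $\vartheta_i$ be the angle between $c_i$ and $\operatorname{range}U_i$. Then $|c_{i+1}|\ge|c_i|\sin\vartheta_i$, which implies

$$\ln\big(|c_i|^2/|c_{i+1}|^2\big)\le\cot^2\vartheta_i .$$

Given the past, $\cot^2\vartheta_i$ is distributed as a ratio $\chi^2_k/\chi^2_{n-k}$ of independent variables. Its mean is $k/(n-k-2)$. If $\tau_b\le t$, then $|c_t|^2\le\frac32\,2^{-b}|c_0|^2$, and therefore

$$\sum_{i<t}\cot^2\vartheta_i\ge b\ln2-\ln\tfrac32\ge \frac b4 .$$

Thus $\mathsf P\{\tau_b\le t\}\le4kt/(b(n-k-2))$. The better of the two probability bounds gives the first claim.

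For the second claim, the last part of Theorem 3 shows that $\tau_b>\lfloor S/200\rfloor$ w.o.p. Next take $t=\lfloor b(n-1)/50\rfloor$. For $k=1$, the numerator and denominator of $\cot^2\vartheta_i$ are the squared lengths of the components of $u_i$ parallel and orthogonal to $c_i$. By (1), w.o.p. all denominators exceed $(n-1)/2$ and the numerators sum to at most $5t$. The sum of the ratios is then at most $b/5$, so $\tau_b>t$. $\square$

## 4. What a suitable choice of step lengths achieves (upper bound)

Throughout this section we assume that $\xi_1\le T/2$ and $k\in\{1,2\}$.

The idea is as follows. Near the gentlest descent the gradient is small, so only short steps are accepted. The strategy therefore postpones all improvement. It jumps to the far ends of chords of the initial level set, and selects these jumps so that function value passes from the flat coordinates to the steep ones. This enlarges the gradient and permits longer steps, which speed up the transfer. Only when the transfer is complete does the strategy descend.

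Moves that preserve the function value are known in Monte Carlo simulation as overrelaxation [2]. Keeping a sum of vectors small by means of a potential function is the idea of balancing games [14]. We combine the two.

Put $a_*:=T/(4S)$. Let $H$ be the span of the eigenvectors with $a_i\ge a_*$, and let $L:=H^\perp$. Subscripts $H$ and $L$ denote orthogonal projections. The eigenvalues belonging to $L$ sum to at most $a_*S=T/4$. For a search point $c$ we write $g:=Qc$. Then

$$\sqrt{f(c_L)}\le|g_L|\le a_*\sqrt{f(c_L)},\qquad a_*\sqrt{f(c_H)}\le|g_H|\le a_1\sqrt{f(c_H)}. \tag{6}$$

Call a seminorm $N$ on a Euclidean space *small* if $\mathsf EN(u)^2\le4$ for a standard normal vector $u$ in that space.

### 4.1. Gain in a single step

The following lemma lets us prescribe the decrease of $f$ exactly, possibly as zero, while making progress in another direction.

**Lemma 5.** *There is an absolute constant $\kappa\ge1$ with the following property. Let $c\ne0$, and let*

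$$0<\sigma\le\frac{|g|}{\kappa T},\qquad 0\le\delta\le\frac{\sigma^2T}{\kappa}.$$

*Let $N$ be a small seminorm on $\mathbb R^n$, and let $p$ be a unit vector whose component orthogonal to $g$ has length at least $\frac13$. Then, with probability $\Omega(\sigma T/|g|)$ if $k=1$ and $\Omega(1)$ if $k=2$, the range of a standard normal $n\times k$ matrix $U$ contains a vector $m$ with*

$$f(c+m)=f(c)-\delta,\qquad \sigma/\kappa\le-p\cdot m\le\kappa\sigma,\qquad N(m)^2\le\kappa\sigma^2,$$

$$\sigma^2T/\kappa\le f(m_H)\le f(m)\le\kappa\sigma^2T .$$

*For $k=1$, the vector $m$ is a positive multiple of the column of $U$.*

**Proof.** Let $\hat g:=g/|g|$ and $\theta:=\sigma T/|g|\le1/\kappa$. We first find in $\operatorname{range}U$ a vector

$$u=-\rho\hat g+w,\qquad \theta\le\rho\le2\theta,$$

where $w$ is standard normal in $g^\perp$ and independent of $\rho$.

For $k=1$, the column of $U$ has this form with probability $\Omega(\theta)$. For $k=2$, the vector $\nu:=U^\top\hat g$ has length at least $1$ with constant probability. In that case choose a unit vector $\lambda\in\mathbb R^2$, depending only on $\nu$, with $\lambda\cdot\nu=-\theta$. Then $u:=U\lambda$ is as required, because the components of the columns in $g^\perp$ are independent of $\nu$.

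For a large enough absolute constant $K\ge1$, the following inequalities hold together with conditional probability at least $\frac14$:

$$\frac1K\le-p\cdot w\le K,\qquad N(w)\le K,\qquad \frac{\sqrt T}K\le\sqrt{f(w_H)}\le\sqrt{f(w)}\le K\sqrt T. \tag{7}$$

To see this, note that $p\cdot w$ is centered normal with standard deviation in $[\frac13,1]$. So the probability of the first condition tends to $\frac12$ uniformly as $K\to\infty$. Jensen's inequality gives $\mathsf EN(w)^2\le4$ and $\mathsf Ef(w)\le T$, so Markov's inequality handles the upper bounds on $N(w)$ and $f(w)$. Finally, $\mathsf Ef(w_H)\ge\frac34T-\xi_1\ge T/4$, so (2) handles the lower bound on $f(w_H)$.

Jensen's inequality also gives $N(\hat g)\le2$, and clearly $f(\hat g)\le T$. If $\kappa\ge4K$, then $\rho\le1/(2K)$. By the triangle inequality, $u$ then satisfies (7) with $2K$ in place of $K$.

Along this direction,

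$$f(c)-f(c+su)=f(u)\,s\,(s^*-s),\qquad s^*:=\frac{2\rho|g|}{f(u)}\in\Big[\frac{\sigma}{2K^2},\,16K^2\sigma\Big].$$

As $s$ runs from $s^*/2$ to $s^*$, this gain falls continuously from $\rho^2|g|^2/f(u)\ge\sigma^2T/(4K^2)$ to $0$. Take $\kappa:=2^{10}K^6$. Then the gain equals $\delta$ for some $s\in[s^*/2,s^*]$, and $m:=su$ satisfies all the stated inequalities. $\square$

### 4.2. A potential for the flat coordinates

We will keep $c_L$ close to a moving reference point, and the deviation has to stay inside a certain ellipsoid. The ellipsoid itself is unsuitable as a barrier, since its tips are too sharply curved. We replace it by a product of balls whose edges are rounded off one scale at a time.

**Lemma 6.** *Let $B$ be a positive definite operator on a Euclidean space $V$. There is a function $\varphi:V\to[0,\infty)$ with the following properties.*

(a) *It is $1$-Lipschitz, $\varphi(0)=0$, and $\varphi(\lambda z)\le\varphi(z)$ for $0\le\lambda\le1$.*

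(b) *If $\varphi(z)\le1$, then $|Bz|\le6\operatorname{Tr}B$.*

(c) *For every $z$ there are a small seminorm $N$ and a vector $p$ with $|p|\le1$ such that*

$$\varphi(z+x)\le|\varphi(z)+p\cdot x|+N(x)^2\qquad\text{for all }x\in V.$$

*Moreover, $|p|=1$ if $\varphi(z)>0$.*

**Proof.** The case $V=\{0\}$ is trivial. Otherwise we may assume $\operatorname{Tr}B=1$. Write $V=V_0\oplus\dots\oplus V_J$, where $V_j$ is spanned by the eigenvectors with eigenvalues in $(4^{-j-1},4^{-j}]$. Let $n_j:=\dim V_j$, so that $\sum_jn_j4^{-j}\le4$. Let $z_j$ denote the projection of $z$ onto $V_j$, and put

$$R_j:=2^j\sqrt{n_j},\qquad\psi_j(z):=(|z_j|-R_j)_+ .$$

Define

$$\varphi_{J+1}:=0,\qquad\varphi_j:=\Big(\sqrt{\varphi_{j+1}^2+\psi_j^2}-2^j\Big)_+,\qquad\varphi:=\varphi_0 .$$

(a) Downward induction gives $|\varphi_j(z)-\varphi_j(z')|^2\le\sum_{i\ge j}|z_i-z'_i|^2$. Also, $\varphi$ vanishes at $0$ and is a nondecreasing function of each $|z_j|$.

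(b) If $\varphi_j(z)\le2^j$, then both $\varphi_{j+1}(z)$ and $\psi_j(z)$ are at most $2^{j+1}$. Thus $\varphi(z)\le1$ implies $|z_j|\le R_j+2^{j+1}\le3R_j$ whenever $n_j\ge1$. Consequently

$$|Bz|^2\le\sum_j16^{-j}\cdot9R_j^2=9\sum_jn_j4^{-j}\le36 .$$

(c) Let $w,\ell$ be vectors in any Euclidean space, let $R>0$, and put $R':=\max\{R,|w|\}$. We have

$$|w+\ell|\le\frac{R'^2+|w+\ell|^2}{2R'}\le R'+\frac{w\cdot\ell}{R'}+\frac{|\ell|^2}{2R},$$

and hence

$$(|w+\ell|-R)_+\le\Big|(|w|-R)_++\frac{w}{R'}\cdot\ell\Big|+\frac{|\ell|^2}{2R}. \tag{8}$$

Applied in $V_j$, this gives $\psi_j(z+x)\le|\psi_j(z)+q_j\cdot x|+\varepsilon_j$, where

$$q_j:=\frac{z_j}{\max\{R_j,|z_j|\}},\qquad\varepsilon_j:=\frac{|x_j|^2}{2R_j}.$$

If $n_j=0$, we set $q_j:=0$ and $\varepsilon_j:=0$. In all cases $|q_j|\le1$, with equality if $\psi_j(z)>0$.

By downward induction we construct vectors $p_j\in V_j\oplus\dots\oplus V_J$ that do not depend on $x$. They satisfy $|p_j|\le1$, with equality if $\varphi_j(z)>0$, and

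$$\varphi_j(z+x)\le|\varphi_j(z)+p_j\cdot x|+E_j,$$

$$E_j:=\Big(\sum_{i\ge j}\varepsilon_i^2\Big)^{1/2}+\sum_{i\ge j}\frac{(p_{i+1}\cdot x)^2+(q_i\cdot x)^2}{2^{i+1}}.$$

Start with $p_{J+1}:=0$ and $E_{J+1}=0$. For the step, consider the plane vectors

$$w:=(\varphi_{j+1}(z),\psi_j(z)),\qquad\ell:=(p_{j+1}\cdot x,\ q_j\cdot x).$$

The triangle inequality in $\mathbb R^2$ gives

$$\varphi_j(z+x)\le(|w+\ell|-2^j)_++\sqrt{E_{j+1}^2+\varepsilon_j^2}.$$

Apply (8) with $R=2^j$, and set

$$p_j:=\frac{\varphi_{j+1}(z)\,p_{j+1}+\psi_j(z)\,q_j}{\max\{2^j,|w|\}}.$$

The required inequality follows, since $\sqrt{E_{j+1}^2+\varepsilon_j^2}+|\ell|^2/2^{j+1}\le E_j$. The vectors $p_{j+1}$ and $q_j$ are orthogonal, and each has length $1$ if its coefficient is nonzero. So the numerator of $p_j$ has length $|w|$, which proves the assertion about $|p_j|$.

Take $p:=p_0$ and $N(x):=\sqrt{E_0}$. This is a seminorm, being an $\ell_2$-combination of linear forms and of the seminorm $(\sum_i\varepsilon_i^2)^{1/4}$. For standard normal $u$ we have $\mathsf E|u_j|^4\le3n_j^2$, and thus

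$$\mathsf EN(u)^2\le\Big(\frac34\sum_jn_j4^{-j}\Big)^{1/2}+\sum_{j\ge0}2^{-j}\le\sqrt3+2<4.\qquad\square$$

### 4.3. Multi-step behavior

**Theorem 7.** *Let $f$ be a PDQF with $\xi_1\le T/2$. For $k=1$ and for $k=2$ there is an elitist $k$-direction search, depending on $f$, with the following property. For every $c_0\neq0$ and every $b\ge1$, it reaches $f(c_t)\le2^{-b}f(c_0)$ within*

$$O\big(\gamma\,(S+bn)\big)\ \text{ steps if }k=1,\qquad O(S+bn)\ \text{ steps if }k=2.$$

*These bounds hold in expectation and with probability $1-\exp(-\Omega(S+bn))$.*

**Proof.** By scaling, assume $f(c_0)=1$. Before each step the strategy specifies the data $\sigma,\delta,p,N$ of Lemma 5. If the lemma supplies a vector $m$, the strategy moves to $c+m$, and we call the step *productive*. Otherwise it stays at $c$.

There are three stages. We show that they need $O(S+bn)$ productive steps altogether, and that in every step

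$$\sigma T/|g|=\Omega(1/\gamma). \tag{9}$$

*Stage 1: creating a gradient in $H$.* Write $y:=\sqrt{f(c_H)}$. This stage lasts while $|g_L|>a_*y$, and it keeps $f(c)=1$. During the stage, (6) gives $f(c_L)>y^2$. Hence $|g_L|^2\ge f(c_L)>\frac12$.

Choose unit vectors $e_L\in L$ and $e_H\in H$ with $g=|g_L|e_L+|g_H|e_H$. Use

$$\sigma:=\frac{|g_L|}{\kappa^2T},\qquad\delta:=0,\qquad p:=\frac{|g_H|e_L-|g_L|e_H}{|g|},\qquad N:=0 .$$

Here $p$ is a unit vector orthogonal to $g$, so Lemma 5 applies. Condition (9) holds because $|g_H|\le a_1y\le4\gamma|g_L|$.

In a productive step we have $g\cdot m=-f(m)/2$. Since $|g|e_H=(|g_H|/|g|)\,g-|g_L|\,p$, it follows that

$$|g|\,e_H\cdot m\ge-\frac{f(m)}2+\frac{|g_L|\sigma}{\kappa}\ge-\frac{\kappa\sigma^2T}2+\kappa\sigma^2T>0 .$$

Thus $g_H\cdot m\ge0$, and $y^2$ increases by at least

$$f(m_H)\ge\frac{|g_L|^2}{\kappa^5T}\ge\frac1{\kappa^5}\max\Big\{\frac1{2S^2},\frac y{6S}\Big\}.$$

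For the first entry of the maximum we used $T\le S^2$, and for the second $|g_L|^2\ge a_*y/\sqrt2$. It follows that $y$ increases by $\Omega(1/S)$. As $y\le1$, the stage ends after $O(S)$ productive steps.

Let $y_0$ and $v$ be the values of $y$ and $c_L$ at that moment. Then

$$f(v)=1-y_0^2,\qquad|Qv|\le a_*y_0,\qquad y_0\ge1/S. \tag{10}$$

The last inequality follows from $1-y_0^2\le|Qv|^2\le a_*^2y_0^2$, since $a_*\le S/4$ and $S\ge n\ge2$.

*The invariant of Stages 2 and 3.* Define a positive definite operator $B$ on $L$ by

$$|Bz|^2=f(z)+\frac{S^2}{n^2}|z|^2+\frac{(Qv\cdot z)^2}{y_0^2}. \tag{11}$$

By (4) and (10), $\operatorname{Tr}B\le S+S+a_*\le3S$. Let $\varphi$ be the function that Lemma 6 provides for $B$.

From now on $y>0$ is a parameter maintained by the strategy, together with a reference point $r\in L$. At all times, either $r=0$, or $r$ lies on the segment from $0$ to $v$ and $y\ge y_0$. With $h:=y/(100S)$, the invariant is

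$$f(c)=f(r)+y^2,\qquad\varphi\Big(\frac{c_L-r}h\Big)\le1. \tag{12}$$

It holds initially with $r=v$ and $y=y_0$.

We first deduce bounds on the gradient. Let $d:=c_L-r$. By Lemma 6(b), $|Bd|\le18Sh=0.18\,y$. By (11),

$$f(d)\le(0.18\,y)^2,\qquad|Qr\cdot d|\le0.18\,y^2 .$$

Therefore $|f(c_L)-f(r)|\le0.4\,y^2$, and (12) gives $0.6\,y^2\le f(c_H)\le1.4\,y^2$. Using (6) and (10), we obtain

$$0.7\,a_*y\le|g_H|\le1.2\,a_1y,\qquad|g_L|\le|Qr|+a_*\sqrt{f(d)}\le1.18\,a_*y\le2|g_H| .$$

In particular,

$$hT\le|g|\le400\,\gamma hT. \tag{13}$$

Moreover, every unit vector in $L$ has a component orthogonal to $g$ of length at least $|g_H|/|g|\ge1/\sqrt5>\frac13$.

Let $z:=d/h$, and take $p$ and $N$ from Lemma 6(c). We apply Lemma 5 with $\sigma:=h/(2\kappa^2)$, the seminorm $x\mapsto N(x_L)$, and the unit vector $p/|p|$. If $p=0$, we use any unit vector orthogonal to $g$ instead. By (13), this $\sigma$ is admissible and satisfies (9). The value of $\delta$ is specified below.

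Put $\zeta:=1/(4\kappa^3)$. In a productive step, the vector $x:=m_L/h$ satisfies

$$N(x)^2\le\zeta,\qquad2\zeta|p|\le-p\cdot x\le\tfrac12 .$$

Since $|p|=1$ unless $\varphi(z)=0$, we get $-\frac12\le\varphi(z)+p\cdot x\le1-2\zeta$. As $\zeta\le\frac14$, Lemma 6(c) shows that the new point $c':=c+m$ satisfies

$$\varphi\Big(\frac{c'_L-r}h\Big)\le1-\zeta. \tag{14}$$

After each productive step we spend the slack $\zeta$ on changing $r$ and $y$. Fix $\omega:=10^{-5}\kappa^{-5}$, so that $200\,\omega\le\zeta$.

*Stage 2: moving the reference point to the optimum.* If $v=0$, this stage is skipped. Otherwise write $y_0=\sin\alpha_0$ with $0<\alpha_0<\pi/2$, and parametrize

$$y=\sin\alpha,\qquad r=\frac{\cos\alpha}{\cos\alpha_0}\,v,\qquad\alpha_0\le\alpha\le\frac\pi2 .$$

Then $f(r)+y^2=1$, so we use $\delta:=0$. Starting from $\alpha_0$, after each productive step we replace $\alpha$ by $\alpha':=\min\{\alpha+\omega/S,\ \pi/2\}$. Since $y\ge1/S$,

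$$|r-r'|\le\sqrt{f(r-r')}=\cos\alpha-\cos\alpha'\le\frac\omega S\Big(y+\frac\omega S\Big)\le\frac{2\omega y}S\le\zeta h .$$

By (14) and the Lipschitz property, $\varphi((c'_L-r')/h)\le1$. By Lemma 6(a), this remains true when $h$ is replaced by the new value $h'\ge h$. So (12) is preserved. After $O(S)$ productive steps we have $r=0$ and $y=1$.

*Stage 3: descending.* Keep $r=0$. Put $y':=y/(1+\omega/n)$ and $\delta:=y^2-y'^2$. This $\delta$ is admissible, because $S^2\le nT$ gives

$$\delta\le\frac{2\omega y^2}n\le\frac{y^2T}{4\cdot10^4\kappa^5S^2}=\frac{\sigma^2T}\kappa .$$

After a productive step we replace $y$ by $y'$, so that $f(c')=y'^2$. By (14), Lemma 6(b) and (11), the vector $z':=c'_L/h$ has length at most $18n$. Hence

$$\varphi(c'_L/h')=\varphi\big((1+\omega/n)z'\big)\le1-\zeta+18\,\omega\le1,$$

and (12) is preserved. Each productive step divides $f$ by $(1+\omega/n)^2$, so $O(bn)$ of them suffice.

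*Counting all steps.* We have found a deterministic integer $F=\Theta(S+bn)$ such that $F$ productive steps suffice. By Lemma 5 and (9), each step is productive with conditional probability at least $q$, where $q=\Omega(1/\gamma)$ for $k=1$ and $q=\Omega(1)$ for $k=2$. The expected number of steps is therefore at most $F/q$. By a Chernoff bound, $\lceil2F/q\rceil$ steps suffice except with probability at most $e^{-F/4}$. $\square$

For $k=1$ this strategy can be run as a (1+1) ES. In a productive step the mutation is $m$. In any other step, choose a mutation in the sampled direction that is long enough to be rejected. The mutation directions are then independent and uniform, and a mutant is accepted exactly when it is not worse than its parent.

Combining the two bounds gives the main result.

**Theorem 8.** *Let $f$ be a PDQF with $\xi_1\le T/5$, let $c_0$ lie near the gentlest descent, and let $b\ge1$. Consider the infimum, over all elitist $k$-direction searches, of the expected number of steps until $f(c_t)\le2^{-b}f(c_0)$.*

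(a) *For $k=2$ it is $\Theta(S+bn)$.*

(b) *For $k=1$ it is $\Omega(S+bn)$ and $O(\gamma(S+bn))$.*

(c) *For $k=1$ and $f=f_n$, with even $n\ge10$ and any $\xi\ge1$, it is $\Theta((\sqrt\xi+b)\,n)$. If $\xi$ and $b$ are polynomially bounded in $n$, then the lower bound and the upper bound also hold w.o.p.*

**Proof.** The hypothesis implies $n\ge5$ and $S\ge T/a_1\ge5a_1$. For $k\le2$ we thus have $S_k\ge S-4a_1\ge S/5$ and $n-k-2\ge n/5$. Now (a) and (b) follow from Theorems 4 and 7. For (c), use the values of $S$, $\gamma$ and $S^2/T$ given in Section 1.2. $\square$

Part (b) is tight for other families as well. For example, if $a_i=a_1q^{i-1}$ with $0<q<1$, then $\gamma=(1+q)/(1+q^n)\le2$.

The strategy uses $Q$ and the position of the optimum. With exact function values, both can be learned during $(n+1)(n+2)/2$ initial steps of a (1+1) ES with Gaussian mutations. Consider the space of polynomials of degree at most $2$ that vanish at all mutants so far. Each new mutant has a density given the past, so almost surely it lowers the dimension of this space by one, until the space is trivial. The observed values then determine $f$, even if it has been translated.

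Theorem 7 therefore holds in the black-box setting with an additional $O(n^2)$ steps. On $f_n$ this does not affect the order of the runtime when $\sqrt\xi+b=\Omega(n)$.

## 5. Conclusion

On the ill-conditioned function of [6], the choice of step lengths alone can improve the runtime from $\Theta(b\xi n)$ to $\Theta((\sqrt\xi+b)n)$, and no further. The first halving unavoidably costs the dimension times the bandwidth. For a general PDQF in which no eigenvalue exceeds a fifth of the trace, the unavoidable cost of a start near the gentlest descent is of order $\operatorname{Tr}Q^{1/2}$ at least. This is the sum of the ratios between the longest axis of a level set and each of its axes.

The strategy of Section 4 serves to show that this bound cannot be raised. It is not meant as a practical optimizer, since it has to know or learn the function. Two questions remain open. We do not know whether the factor $\gamma$ is needed for a single direction per step. Nor do we know whether a strategy that uses only comparisons and $O(n)$ stored numbers can achieve the square-root speed-up.
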